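\documentclass[a4paper,12pt]{article}

\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}

\theoremstyle{definition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}[corollary]{Fact}
\newtheorem{proposition}[corollary]{Proposition}
\newtheorem{remark}[corollary]{Remark}

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\left\langle#1\mid#2\right\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\prox}{Prox}
\allowdisplaybreaks

\title{\bfseries\sffamily On Infeasibility Detection with Nonvanishing Errors in the Douglas-Rachford and Proximal-Point Algorithms}
\author{Claude}
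\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banjac and Lygeros \cite{BL} proved that the Douglas-Rachford and proximal-point algorithms certify strong infeasibility of a convex quadratic problem with an arbitrary closed convex constraint set.
Existing results for inexact subproblem solves assume summable errors.
We show that, if the problem has $m<\infty$ variables, then the errors need not even tend to zero: under arbitrary bounded errors, the normalized dual iterates converge to the exact certificate of primal infeasibility.
For $m\ge2$, this fails for every unbounded nondecreasing error bound $\eps_n$.
Nevertheless, the differences of the dual iterates can converge to a wrong vector if and only if $\sum_n 1/(n\eps_n^m)<\infty$, so the critical size of the errors is $(\log n)^{1/m}$.
In infinite dimensions, bounded errors already suffice to produce a wrong limit.
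\end{abstract}

\section{Introduction}\label{sec:intro}
When the Douglas-Rachford algorithm is applied to a strongly infeasible convex problem, its dual iterates $y_n$ diverge in a direction that proves infeasibility.
For a convex quadratic objective and a constraint $Ax\in C$, this was established in \cite{BGSB} under a structural assumption on $C$.
The authors in \cite{BL} removed that assumption, passed to Hilbert spaces, and treated the proximal-point algorithm as well.
For both algorithms, the sequences $y_{n+1}-y_n$ and $\tfrac1n y_n$ have a common limit $\delta y$, which is a certificate whenever it is nonzero.
See \cite{Banjac} for more general objectives, and \cite{ADLL} for the use of normalized iterates in linear programming.

Each iteration of these algorithms involves an unconstrained minimization subproblem, which for large problems is solved only approximately.
The authors in \cite{RGN} show that the conclusions of \cite{BGSB} survive summable errors.
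Summability is also imposed on the proximal-point algorithm in \cite{LK} and on the augmented Lagrangian method in \cite{ACT}.
A direct use of nonexpansiveness says a little about larger errors: if they have size $\eps$, then $\tfrac1n y_n$ eventually lies within $O(\eps)$ of $\delta y$.

However, the vector $\delta y$ does not depend on the objective function, and an error in the subproblem amounts to changing the linear term of the objective for one iteration.
This leads us to ask whether the accuracy of the subproblem solves matters at all for the limit.
The answer depends on the number $m$ of variables, and it separates the Euclidean setting from the Hilbert setting.
Let $m\ge 2$, and let the errors be bounded by a positive nondecreasing sequence $\eps_n$.
We prove the following for both algorithms:
\begin{enumerate}
\item The convergence $\tfrac1n y_n\to\delta y$ is guaranteed if and only if $m$ is finite and $\eps_n$ is bounded.
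\item A limit of $y_{n+1}-y_n$, when it exists, is guaranteed to be $\delta y$ if and only if $m$ is finite and $\sum_{n\ge1}1/(n\eps_n^m)=\infty$.
\end{enumerate}
The errors may be biased or adversarial.
We assume neither feasibility of the dual problem nor existence of a point of least constraint violation.

The closest phenomenon we know of concerns safeguarded augmented Lagrangian methods, whose primal cluster points minimize the constraint violation even if the subproblem tolerances are merely bounded \cite[Ch.~5]{BM}.
There, the errors are overcome by a penalty parameter tending to infinity.
Here the parameters are fixed, and the main difficulty is that the primal iterates may have no cluster point.

After fixing the notation, we describe the problem and the inexact algorithms in Section~\ref{sec:problem}.
Section~\ref{sec:aux} collects auxiliary results, including the geometric estimate responsible for the exponent $m$.
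Section~\ref{sec:bounded} and Section~\ref{sec:growing} treat bounded and growing errors, respectively, and Section~\ref{sec:counter} shows that the conditions obtained there are necessary.

\subsection{Notation}
We use the terminology of \cite{BC}.
Throughout, $\Hil_1$ and $\Hil_2$ are real Hilbert spaces, and convergence means convergence in norm.
Iterations are indexed by $n\ge0$, and we write $\delta s_{n+1}\eqdef s_{n+1}-s_n$ and $t_+\eqdef\max\{t,0\}$.
The symbols $d_C$, $P_C$, $N_C$, $\iota_C$, and $\sigma_C$ stand for the distance function, projection, normal cone operator, indicator function, and support function of a set $C$.
The epigraph, subdifferential, and proximity operator of a function $\varphi$ are $\epi\varphi$, $\partial\varphi$, and $\prox_\varphi$.
The letter $c$ denotes a positive constant that may change between occurrences.
It may depend on the objects fixed in a statement or proof, but never on a running index.

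\section{Problem of Interest}\label{sec:problem}
As in \cite{BL}, we study the problem
\begin{equation}\label{eqn:primal}
  \underset{x\in\Hil_1}{\rm minimize}\quad f(x)+\ip{q}{x}
  \qquad\text{subject to}\quad Ax\in C,
\end{equation}
where $f(x)\eqdef\tfrac12\ip{Qx}{x}$.
The operators $Q\colon\Hil_1\to\Hil_1$ and $A\colon\Hil_1\to\Hil_2$ are bounded and linear, $Q$ is self-adjoint and monotone, $q\in\Hil_1$, and $C\subseteq\Hil_2$ is nonempty, closed, and convex.
We set $m\eqdef\dim\Hil_1$.
The dimension of $\Hil_2$ is never restricted.

\subsection{Infeasibility Certificate}
Define the constraint violation and the gap vector by
\[
  h(x)\eqdef d_C(Ax),\qquad g\eqdef P_{\,\overline{\ran A-C}}(0).
\]
The function $h$ is convex and Lipschitz continuous, and $\inf h=\norm{g}$.
The characterization of projections gives
\begin{equation}\label{eqn:gap}
  (\forall x\in\Hil_1)(\forall z\in C)\quad \ip{Ax-z}{g}\ge\norm{g}^2 .
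\end{equation}
Since $Ax-z$ can be arbitrarily close to $g$, it follows that $A^*g=0$ and $\sigma_C(g)=-\norm{g}^2$.
Thus problem~\eqref{eqn:primal} is strongly infeasible exactly when $g\ne0$, and then every positive multiple of $g$ is a certificate in the sense of \cite[Prop.~3.1]{BGSB}.

\subsection{Inexact Algorithms}
Given $\alpha\in\left]0,2\right[$ and $(x_0,v_0)$, the inexact Douglas-Rachford algorithm reads
\begin{subequations}\label{alg:dr}
\begin{align}
  z_n&=P_Cv_n,\qquad y_n=v_n-z_n \\
  e_n&=Q\tilde x_n+q+(\tilde x_n-x_n)+A^*(A\tilde x_n-z_n+y_n)\label{alg:dr:e}\\
  x_{n+1}&=x_n+\alpha(\tilde x_n-x_n)\label{alg:dr:x}\\
  v_{n+1}&=v_n+\alpha(A\tilde x_n-z_n).\label{alg:dr:v}
\end{align}
\end{subequations}
Given $\gamma>0$ and $(x_0,y_0)$, the inexact proximal-point algorithm reads
\begin{subequations}\label{alg:pp}
\begin{align}
  z_{n+1}&=P_C(Ax_{n+1}+\gamma^{-1}y_n)\label{alg:pp:z}\\
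  y_{n+1}&=y_n+\gamma(Ax_{n+1}-z_{n+1})\label{alg:pp:y}\\
  e_n&=Qx_{n+1}+q+\gamma^{-1}\delta x_{n+1}+A^*y_{n+1}.\label{alg:pp:e}
\end{align}
\end{subequations}
The subproblem solver returns $\tilde x_n$ in \eqref{alg:dr} and $x_{n+1}$ in \eqref{alg:pp}.
In both cases, the \emph{error} $e_n$ is the gradient of the subproblem's objective at the returned point, and $e_n=0$ gives the iterations in \cite{BL}.
We call any sequence satisfying \eqref{alg:dr} or \eqref{alg:pp} a \emph{run}.

The following notation lets us analyze the two algorithms together:
\[
\begin{array}{l|cccc}
 & \tau & s_n & Lx & (\tilde x_n,\tilde z_n,\tilde y_n)\\ \hline
\text{Douglas-Rachford} & \alpha & (x_n,v_n) & (x,Ax) & (\tilde x_n,z_n,y_n)\\
\text{proximal-point} & \gamma & (x_n,y_n) & (x,0) & (x_{n+1},z_{n+1},y_{n+1})
\end{array}
\]
In either case $\tilde y_n\in N_C\tilde z_n$, and the second component of $\delta s_{n+1}$ is $\tau(A\tilde x_n-\tilde z_n)$.
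We define
\[
  \delta y\eqdef\tau g,
\]
which is the limit produced by the exact algorithms; compare \cite{BL} and \cite[Thm.~3.4]{Banjac}.
All statements about runs apply to both algorithms, with any fixed $\alpha$ or $\gamma$.

A \emph{tolerance} is a nondecreasing sequence $(\eps_n)$ of positive numbers.
Our counterexamples satisfy $\norm{e_n}\le\eps_n$, while the positive results only need the weaker condition
\begin{equation}\label{eqn:tol}
  (\forall N\ge1)\quad \sum_{n<N}\norm{e_n}^2\le N\eps_N^2 .
\end{equation}

\section{Auxiliary Results}\label{sec:aux}
The first fact follows from \cite{LM} for iteration~\eqref{alg:dr}, and from \cite{Rockafellar} and \cite[Prop.~23.8]{BC} for iteration~\eqref{alg:pp}; see \cite[Facts~4.1 \& 5.1]{BL}.

\begin{fact}\label{fact:T}
For each algorithm, the map $T\colon s_n\mapsto s_{n+1}$ obtained with $e_n=0$ is nonexpansive on $\Hil_1\times\Hil_2$.
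\end{fact}

The second is a form of the usual compactness argument for recession directions.

\begin{fact}\label{fact:rec}
Let $\psi\colon\R^m\to\left[0,+\infty\right[$ be convex, and let $K$ be the cone of vectors $u$ such that $\psi(tu)\le\psi(0)$ for all $t\ge0$.
For every $\eta>0$ there exists $c_\eta>0$ such that
\[
  (\forall x\in\R^m)\quad d_K(x)\le\eta\norm{x}+c_\eta\big(1+\psi(x)\big).
\]
\end{fact}
\begin{proof}
Otherwise there are points $x_k$ with $\norm{x_k}\ge d_K(x_k)>\eta\norm{x_k}+k(1+\psi(x_k))$.
We may assume that $u_k\eqdef x_k/\norm{x_k}\to u$.
For fixed $t\ge0$ and large $k$, convexity gives $\psi(tu_k)\le\psi(0)+t/k$, and so $u\in K$.
Then $\eta<d_K(x_k)/\norm{x_k}\le\norm{u_k-u}\to0$, which is absurd.
\end{proof}

If $D$ is a closed convex set containing the origin, then the sets $2^{-j}D$ decrease to its recession cone.
The next proposition quantifies how such sequences settle down.
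It packs spherical caps, an idea familiar from the approximation of convex bodies by polytopes \cite{Dudley,BI}.

\begin{proposition}\label{prop:geom}
Let $2\le m<\infty$, $\Lambda\ge1$, and $R>0$.
Let $(E_j)_{j\ge0}$ be convex subsets of $\R^m$ with $0\in2E_{j+1}\subseteq E_j$, and set
\begin{equation}\label{eqn:omega}
  \omega_j\eqdef\sup\big\{d_{E_j}(a)\mid a\in\Lambda E_j,\ \norm{a}\le R\big\}.
\end{equation}
Then $\sum_j\omega_j^{m/2}<\infty$.
\end{proposition}
\begin{proof}
By taking closures and rescaling, we may assume that the sets are closed and $R=1$.
We only consider indices with $\omega_j>0$.
Choose $a_j\in\Lambda E_j$ with $\norm{a_j}\le1$ and $d_{E_j}(a_j)\ge\omega_j/2$, and let $\pi_j$ be the unit vector in the direction of $a_j-P_{E_j}a_j$.
Then
\[
  \beta_j\eqdef\ip{\pi_j}{a_j}=\sigma_{E_j}(\pi_j)+d_{E_j}(a_j)\ge\omega_j/2 .
\]
Fix an integer $r$ with $2^r\ge4\Lambda$.
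If $l\ge j+r$, then $a_l\in\Lambda2^{j-l}E_j$, and thus $\ip{\pi_j}{a_l}\le\beta_j/4$.

Let $b_j\eqdef a_j/\norm{a_j}_\infty$.
Divide the indices into classes according to the residue of $j$ modulo $r$, a facet of $[-1,1]^m$ containing $b_j$, and the integer $i\ge0$ with $2^{-i-1}<\norm{a_j}_\infty\le2^{-i}$.
For $j<l$ in the same class,
\[
  \ip{\pi_j}{b_j-b_l}\ge2^i\beta_j-2^{i+1}\beta_j/4\ge\vartheta_j\eqdef 2^{i-1}\beta_j/\sqrt m ,
\]
and $\vartheta_j<1$ because $\beta_j\le\norm{a_j}\le2^{-i}\sqrt m$.

Fix a class and identify its facet with $[-1,1]^{m-1}$.
Normalizing the component of $\pi_j$ parallel to the facet, we obtain a unit vector $u_j\in\R^{m-1}$ with $\ip{u_j}{b_j-b_l}\ge\vartheta_j$ for all later indices $l$ in the class.
If there is no later index, any unit vector will do.
Consider the caps
\[
  B_j\eqdef\big\{b_j+w\mid w\in\R^{m-1},\ \norm{w}\le1,\ \ip{u_j}{w}>1-\vartheta_j\big\}\subseteq[-2,2]^{m-1}.
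\]
They are pairwise disjoint, since $\ip{u_j}{b-b_l}>1$ whenever $b\in B_j$ and $l>j$.
Up to a null set, $B_j$ contains a cone of height $\vartheta_j$ over an $(m-2)$-dimensional ball of radius $\vartheta_j^{1/2}$.
Comparing volumes, we see that the sum of $\vartheta_j^{m/2}$ over the class is bounded by a constant depending only on $m$.
The sum of $\omega_j^{m/2}$ over the class is therefore at most $c\,2^{-im/2}$.
There are at most $2mr$ classes for each $i$, and summing over $i$ finishes the proof.
\end{proof}

\section{Bounded Errors}\label{sec:bounded}
We first isolate the properties of the algorithms that we need.
Let $\kappa\eqdef(2-\alpha)/(4\alpha^2)$ for iteration~\eqref{alg:dr} and $\kappa\eqdef1/(4\gamma)$ for iteration~\eqref{alg:pp}, and set
\[
  t_n\eqdef\tfrac12f(\tilde x_n)+\kappa\norm{\delta s_{n+1}}^2 .
\]

\begin{proposition}\label{prop:basic}
Every run satisfies the following for all $n\ge0$ and $\xi\in\Hil_1$:
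\begin{enumerate}
\item\label{b:energy}
$\tfrac1{2\tau}\big(\norm{s_{n+1}-L\xi}^2-\norm{s_n-L\xi}^2\big)+2t_n\le\ip{e_n-q}{\tilde x_n-\xi}+f(\xi)+h(\xi)\norm{\tilde y_n}$.
\item\label{b:t}
$\norm{\tilde x_n-x_{n+1}}+h(x_{n+1})+\sqrt{f(x_{n+1})}\le c\sqrt{t_n}$.
\item\label{b:cross}
$\norm{L^*(L\tilde x_n-s_n)}\le c\sqrt{t_n}+\norm{e_n-q}$.
\item\label{b:y}
$\norm{y_n}\le\norm{s_n-L\xi}+h(\xi)$.
\item\label{b:growth}
$\norm{s_{n+1}}\le\norm{s_n}+c(1+\norm{e_n})$.
\item\label{b:norm}
$\norm{\tfrac1ny_n-\delta y}^2\le\norm{\tfrac1ny_n}^2-\norm{\delta y}^2+c/n$ if $n\ge1$.
\item\label{b:h}
If $(\delta y_n)$ is bounded, then so is $(h(x_n))$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{b:energy}:
We claim that
\begin{multline}\label{eqn:identity}
  \tfrac1{2\tau}\big(\norm{s_{n+1}-L\xi}^2-\norm{s_n-L\xi}^2\big)+2\kappa\norm{\delta s_{n+1}}^2\\
  =\ip{e_n-q-Q\tilde x_n}{\tilde x_n-\xi}+\ip{\tilde y_n}{A\xi-\tilde z_n}.
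\end{multline}
For iteration~\eqref{alg:pp}, the left-hand side equals $\gamma^{-1}\ip{\delta s_{n+1}}{s_{n+1}-L\xi}$, and it suffices to substitute \eqref{alg:pp:y} and \eqref{alg:pp:e}.
For iteration~\eqref{alg:dr}, put $r_n\eqdef\alpha^{-1}\delta s_{n+1}$ and $u_n\eqdef(0,y_n)$, so that
\begin{equation}\label{eqn:ru}
  s_n=L\tilde x_n-r_n+u_n,\qquad L^*(r_n+u_n)=e_n-q-Q\tilde x_n .
\end{equation}
The left-hand side of \eqref{eqn:identity} is then
\begin{align*}
  \ip{r_n}{s_n+r_n-L\xi}
  &=\ip{r_n}{L(\tilde x_n-\xi)}+\ip{y_n}{A\tilde x_n-z_n}\\
  &=\ip{r_n+u_n}{L(\tilde x_n-\xi)}+\ip{y_n}{A\xi-z_n},
\end{align*}
which proves the claim.
Now use $\ip{Q\tilde x_n}{\xi-\tilde x_n}\le f(\xi)-f(\tilde x_n)$, together with
\[
  \ip{\tilde y_n}{A\xi-\tilde z_n}\le\ip{\tilde y_n}{A\xi-P_CA\xi}\le h(\xi)\norm{\tilde y_n}.
\]

\ref{b:t}:
The vector $\tilde x_n-x_{n+1}$ equals $(\alpha^{-1}-1)\delta x_{n+1}$ or zero.
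Moreover, $f(\tilde x_n)\le2t_n$ and $h(\tilde x_n)\le\norm{A\tilde x_n-\tilde z_n}\le\tau^{-1}\norm{\delta s_{n+1}}$.
The bound follows since $h$ and the seminorm $\sqrt f$ are Lipschitz continuous.

\ref{b:cross}:
For iteration~\eqref{alg:pp}, the vector in question is $\delta x_{n+1}$.
For iteration~\eqref{alg:dr}, it is $2L^*r_n-(e_n-q-Q\tilde x_n)$ by \eqref{eqn:ru}, and $\norm{Q\tilde x_n}^2\le2\norm{Q}f(\tilde x_n)$.

\ref{b:y}:
This is clear for iteration~\eqref{alg:pp}.
For iteration~\eqref{alg:dr}, we have $\norm{y_n}=d_C(v_n)\le\norm{v_n-A\xi}+h(\xi)$.

\ref{b:growth}:
The two iterations can be written as
\[
  s_{n+1}=Ts_n+\alpha L(Q+L^*L)^{-1}e_n
  \quad\text{and}\quad
  s_{n+1}=T(s_n+\gamma Le_n),
\]
respectively, and Fact~\ref{fact:T} gives $\norm{Ts}\le\norm{s}+\norm{T0}$.

\ref{b:norm}:
By \eqref{eqn:gap}, the inner product of $\delta y$ with the second component of $s_n$ grows by at least $\norm{\delta y}^2$ in each step.
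For iteration~\eqref{alg:dr}, we also have $\ip{y_n}{\delta y}\ge\ip{v_n}{\delta y}$ because $\sigma_C(\delta y)\le0$.
Hence $\ip{y_n}{\delta y}\ge n\norm{\delta y}^2-c$ in both cases, and it remains to expand the square.

\ref{b:h}:
For iteration~\eqref{alg:pp}, use \eqref{alg:pp:y}.
For iteration~\eqref{alg:dr}, equations \eqref{alg:dr:x} and \eqref{alg:dr:v} give
\[
  Ax_{n+1}-z_{n+1}=(1-\alpha)(Ax_n-z_n)+\delta y_{n+1},
\]
and $|1-\alpha|<1$.
\end{proof}

Due to Prop.~\ref{prop:basic}\ref{b:norm}, it suffices to bound $\norm{y_n}$ from above.
Comparing $s_n$ with a fixed point $L\xi$ does not give the required bound, since the errors can drive $x_n$ away at a linear rate.
We therefore compare it with a moving point that is driven by the same errors but stays in a sublevel set of $h$.
The construction is a variant of Moreau's catching-up scheme \cite{Moreau}.

Fix $\lambda>\norm{g}$ and choose $\bar x$ with $h(\bar x)<\lambda$.
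Subtracting $\bar x$ from $x_n,\tilde x_n$, subtracting $A\bar x$ from $z_n,v_n,C$, and adding $Q\bar x$ to $q$ preserves the iterations and leaves $y_n$, $e_n$, and $g$ unchanged.
We may therefore assume that $h(0)<\lambda$.
Let
\[
  F\eqdef\{x\in\Hil_1\mid h(x)\le\lambda\},\qquad\varphi\eqdef f+\iota_F,
\]
and, starting from $\xi_0\eqdef0$, define
\begin{subequations}
\begin{align}
  \xi_{n+1}&\eqdef\argmin_{\xi\in\Hil_1}\big(\varphi(\xi)+\ip{q-e_n}{\xi}+\tfrac1{2\tau}\norm{L(\xi-\xi_n)}^2\big)\label{eqn:xi}\\
  p_n&\eqdef e_n-q-\tau^{-1}L^*L\,\delta\xi_{n+1}\label{eqn:p}\\
  \Gamma_n&\eqdef\ip{p_n}{x_{n+1}-\xi_{n+1}}+f(\xi_{n+1})-t_n .\label{eqn:Gamma}
\end{align}
\end{subequations}
The minimizer exists and is unique because $\norm{L\xi}\ge\norm{\xi}$.
Its optimality condition is $p_n\in\partial\varphi(\xi_{n+1})$.

\begin{proposition}\label{prop:compare}
If \eqref{eqn:tol} holds, then the following estimates hold for all $N\ge1$:
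\begin{enumerate}
\item\label{c:sum}
$\sum_{n<N}\big(\norm{\delta\xi_{n+1}}^2+\norm{p_n}^2\big)\le cN\eps_N^2$.
\item\label{c:point}
$f(\xi_n)\le cN\eps_N^2$ and $\norm{\xi_n}+\norm{x_n}\le cN\eps_N$ for $n\le N$.
\item\label{c:main}
$\norm{y_N}\le\tau\lambda N+c\big(N\eps_N^2+\sum_{n<N}(\Gamma_n)_+\big)^{1/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{c:sum}\&\ref{c:point}:
Comparing $\xi_{n+1}$ with $\xi_n$ in \eqref{eqn:xi} and using Young's inequality, we get
\[
  f(\xi_{n+1})+\tfrac1{4\tau}\norm{\delta\xi_{n+1}}^2\le f(\xi_n)+\tau\norm{e_n-q}^2 .
\]
Summation and \eqref{eqn:p} yield \ref{c:sum} and the bound on $f(\xi_n)$.
By the Cauchy-Schwarz inequality, the sums of $\norm{\delta\xi_{n+1}}$ and of $\norm{e_n}$ over $n<N$ are at most $cN\eps_N$.
This bounds $\xi_n$ and, by Prop.~\ref{prop:basic}\ref{b:growth}, also $x_n$.

\ref{c:main}:
Let $V_n\eqdef\norm{s_n-L\xi_n}$, and note that
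\[
  V_n^2\ge\norm{s_n-L\xi_{n+1}}^2+2\ip{L\delta\xi_{n+1}}{s_n-L\xi_{n+1}}.
\]
Combine this with Prop.~\ref{prop:basic}\ref{b:energy} for $\xi=\xi_{n+1}$, and eliminate $e_n-q$ using \eqref{eqn:p}, to obtain
\begin{multline*}
  \tfrac1{2\tau}(V_{n+1}^2-V_n^2)\le\Gamma_n+\lambda\norm{\tilde y_n}\\
  +\Big[\ip{p_n}{\tilde x_n-x_{n+1}}+\tau^{-1}\ip{\delta\xi_{n+1}}{L^*(L\tilde x_n-s_n)}-t_n\Big].
\end{multline*}
By Prop.~\ref{prop:basic}\ref{b:t}\&\ref{b:cross} and Young's inequality, the bracket is at most $c(\norm{p_n}^2+\norm{\delta\xi_{n+1}}^2+\norm{e_n-q}^2)$.
By Prop.~\ref{prop:basic}\ref{b:y}, we have $\norm{\tilde y_n}\le\max\{V_n,V_{n+1}\}+\lambda$.
It follows that
\[
  (V_{n+1}-\tau\lambda)_+^2\le V_n^2+\beta_n,
\]
where $\beta_n\eqdef2\tau(\Gamma_n)_++c(1+\norm{p_n}^2+\norm{\delta\xi_{n+1}}^2+\norm{e_n}^2)$.
Indeed, this is trivial if $V_{n+1}\le V_n$, and otherwise we complete the square.

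Set $S_n\eqdef(V_0^2+\sum_{k<n}\beta_k)^{1/2}$.
If $V_n\le n\tau\lambda+S_n$, then the triangle inequality in $\R^2$ gives
\[
  V_{n+1}\le\tau\lambda+\big((n\tau\lambda+S_n)^2+\beta_n\big)^{1/2}\le(n+1)\tau\lambda+S_{n+1}.
\]
By induction, $\norm{y_N}\le V_N+\lambda\le N\tau\lambda+S_N+\lambda$.
Estimating $S_N$ by \ref{c:sum} and \eqref{eqn:tol} completes the proof.
\end{proof}

We can now prove our first main result.

\begin{proposition}\label{prop:bounded}
Suppose that $m<\infty$.
Then every run with $\sup_{N\ge1}\frac1N\sum_{n<N}\norm{e_n}^2<\infty$ satisfies $\tfrac1ny_n\to\delta y$.
\end{proposition}
\begin{proof}
Condition \eqref{eqn:tol} holds with a constant tolerance.
Fix $\lambda>\norm{g}$ as above, and apply Fact~\ref{fact:rec} to $\psi\eqdef h+\sqrt f$.
If $u\in K$, then $t\sqrt{f(u)}$ is bounded for $t\ge0$ and $h(u)\le h(0)<\lambda$.
Thus $\varphi(u)=0$, and $p_n\in\partial\varphi(\xi_{n+1})$ implies $\Gamma_n\le\ip{p_n}{x_{n+1}-u}-t_n$.
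Taking the infimum over $u\in K$ and using Prop.~\ref{prop:basic}\ref{b:t}, we obtain for every $\eta>0$
\begin{align*}
  \Gamma_n&\le\norm{p_n}\big(\eta\norm{x_{n+1}}+c_\eta(1+c\sqrt{t_n})\big)-t_n\\
  &\le\eta\norm{p_n}\norm{x_{n+1}}+c_\eta'\big(1+\norm{p_n}^2\big).
\end{align*}
Prop.~\ref{prop:compare}\ref{c:sum}\&\ref{c:point} now give $\sum_{n<N}(\Gamma_n)_+\le c\eta N^2+c_\eta''N$, where $c$ does not depend on $\eta$.
This sum is therefore $o(N^2)$, and Prop.~\ref{prop:compare}\ref{c:main} yields $\limsup\norm{\tfrac1ny_n}\le\tau\lambda$.
As $\lambda>\norm{g}$ was arbitrary, we have $\limsup\norm{\tfrac1ny_n}\le\norm{\delta y}$, and Prop.~\ref{prop:basic}\ref{b:norm} applies.
\end{proof}

The errors need not come from an inexact solver.
Prop.~\ref{prop:bounded} also covers a linear cost that varies arbitrarily within a bounded set.
Likewise, one may add to the objective a nonconvex differentiable function with bounded gradient, and either linearize it or solve the subproblems to stationarity.

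Since $\sigma_C$ can be discontinuous, convergence to a certificate does not by itself mean that a test on $\sigma_C$ is ever passed.
One additional projection resolves this.

\begin{corollary}\label{cor:test}
In the setting of Prop.~\ref{prop:bounded}, let problem~\eqref{eqn:primal} be strongly infeasible, and let $\eta>0$.
If $\mu>0$ is small enough, then $\hat y_n\eqdef\tfrac1ny_n-\mu P_C(\tfrac1{\mu n}y_n)$ satisfies
\[
  \norm{A^*\hat y_n}<\eta\norm{\hat y_n}\quad\text{and}\quad\sigma_C(\hat y_n)<0
\]
for all sufficiently large $n$.
\end{corollary}
\begin{proof}
By Moreau's decomposition, $\hat y_n=\prox_{\mu\sigma_C}(\tfrac1ny_n)\to\hat y\eqdef\prox_{\mu\sigma_C}\delta y$.
We have $\sigma_C(\hat y_n)=\langle\hat y_n\mid P_C(\tfrac1{\mu n}y_n)\rangle$, so the continuity of $P_C$ gives $\sigma_C(\hat y_n)\to\sigma_C(\hat y)$.
For any fixed $z\in C$, the definition of $\hat y$ implies
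\[
  \tfrac12\norm{\hat y-\delta y}^2\le\mu\big(\sigma_C(\delta y)-\sigma_C(\hat y)\big)\le\mu\big(\sigma_C(\delta y)-\ip{z}{\hat y}\big).
\]
Hence $\sigma_C(\hat y)\le\sigma_C(\delta y)<0$, and $\hat y\to\delta y$ as $\mu\downarrow0$.
Finally, $A^*\delta y=0$ and $\delta y\ne0$.
\end{proof}

\begin{remark}
Unlike the result for summable errors in \cite{RGN}, Prop.~\ref{prop:bounded} concerns only the primal certificate and assumes exact projections.
Both restrictions are unavoidable.
The constant error $e_n=q$ erases the linear cost, on which the certificate of dual infeasibility depends.
If $C$ is a singleton, then a constant error in $P_C$ translates $C$, which in general changes $g$.
\end{remark}

\section{Growing Errors}\label{sec:growing}
We will see in Section~\ref{sec:counter} that unbounded errors can destroy the convergence of $\tfrac1ny_n$.
Suppose, however, that the differences $\delta y_n$, which are monitored by the termination criteria in \cite{BGSB}, do converge.
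The following proposition gives a condition under which their limit must be the correct one.

\begin{proposition}\label{prop:growing}
Suppose that $2\le m<\infty$ and $\sum_{n\ge1}1/(n\eps_n^m)=\infty$.
For every run satisfying \eqref{eqn:tol}, the following hold:
\begin{enumerate}
\item\label{g:cluster}
If $(\delta y_n)$ is bounded, then $\liminf\norm{\tfrac1ny_n-\delta y}=0$.
\item\label{g:limit}
If $(\delta y_n)$ converges, then its limit is $\delta y$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{g:cluster}:
Fix $\lambda>\norm{g}$ and use the comparison sequence from Section~\ref{sec:bounded}, with $h(0)<\lambda$.
By Prop.~\ref{prop:basic}\ref{b:t}\&\ref{b:h}, we have $f(x_{n+1})\le ct_n$ and $h(x_{n+1})\le c$.
Since $h(x/\Lambda)\le h(0)+h(x)/\Lambda$ for $\Lambda\ge1$, we can choose $\Lambda\ge1$ such that
\[
  (\forall n\ge0)\quad(x_{n+1},t_n)\in\Lambda\epi\varphi .
\]
For $N=2^j$, consider the scaling $(x,t)\mapsto\big(x/(N\eps_N),\,t/(N\eps_N^2)\big)$.
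It maps $\epi\varphi$ onto
\[
  E_j\eqdef\big\{(x,t)\in\Hil_1\times\R\mid N\eps_Nx\in F,\ Nf(x)\le t\big\}.
\]
As $0\in F$, $\eps_N\le\eps_{2N}$, and $f(2x)=4f(x)$, we have $0\in2E_{j+1}\subseteq E_j$.

For $n<N$, let $a_n$ and $b_n$ be the images of $(x_{n+1},t_n)$ and $(\xi_{n+1},f(\xi_{n+1}))$ under this scaling, and let $\pi_n\eqdef(p_n/\eps_N,-1)$.
Then
\[
  a_n\in\Lambda E_j,\qquad b_n\in E_j,\qquad\pi_n\in N_{E_j}b_n,\qquad\Gamma_n=N\eps_N^2\ip{\pi_n}{a_n-b_n}.
\]
By Prop.~\ref{prop:compare}\ref{c:point}, there is a constant $R$, independent of $n$ and $j$, with $\norm{b_n}\le R-1$.
Define $\omega_j$ by \eqref{eqn:omega} with these $E_j$, $\Lambda$, and $R$.
The point $b_n+(a_n-b_n)/\max\{1,\norm{a_n-b_n}\}$ lies in $\Lambda E_j$ and has norm at most $R$.
It is thus within distance $\omega_j$ of $E_j$, and the normality of $\pi_n$ gives
\[
  \ip{\pi_n}{a_n-b_n}\le\omega_j\norm{\pi_n}\max\{1,\norm{a_n-b_n}\}.
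\]
If $\Gamma_n>0$, then \eqref{eqn:Gamma} and Prop.~\ref{prop:compare}\ref{c:point} imply $0\le t_n\le cN\eps_N^2\norm{\pi_n}$, and so the maximum above is at most $c\norm{\pi_n}$.
Consequently,
\[
  (\Gamma_n)_+\le cN\eps_N^2\,\omega_j\norm{\pi_n}^2 .
\]
Prop.~\ref{prop:compare}\ref{c:sum} gives $\sum_{n<N}\norm{\pi_n}^2\le cN$, and Prop.~\ref{prop:compare}\ref{c:main} then yields
\begin{equation}\label{eqn:dyadic}
  \norm{\tfrac1Ny_N}\le\tau\lambda+c\,\eps_N\big(2^{-j}+\omega_j\big)^{1/2},\qquad N=2^j .
\end{equation}

We claim that $\sum_j\omega_j^{m/2}<\infty$.
The sets $E_j$ lie in a space of dimension $m+1$, so we must remove one dimension before applying Prop.~\ref{prop:geom}.
If $Q=0$, then $E_j$ is the product of a subset of $\Hil_1$ with $\left[0,+\infty\right[$, and we apply the proposition to the first factors.
If $Q\ne0$, let $u$ be a unit eigenvector of $Q$ with a positive eigenvalue.
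Then
\begin{equation}\label{eqn:thin}
  (\forall(x,t)\in\Lambda E_j)\quad\ip{x}{u}^2\le c\,2^{-j}t .
\end{equation}
Let $W\eqdef\{u\}^\perp\times\R$, and let $\omega_j'$ be the numbers \eqref{eqn:omega} for the sets $P_WE_j$.
Since $\dim W=m$, Prop.~\ref{prop:geom} gives $\sum_j(\omega_j')^{m/2}<\infty$.
Given $a\in\Lambda E_j$ with $\norm{a}\le R$, choose $b\in E_j$ with
\[
  \norm{P_W(a-b)}\le\omega_j'+2^{-j}\le R+1 .
\]
The last coordinates of $a$ and $b$ are at most $2R+1$.
Applying \eqref{eqn:thin} to both points, we get $\omega_j\le\omega_j'+c\,2^{-j/2}$, and the claim follows.

We have shown that $\sum_j(2^{-j}+\omega_j)^{m/2}<\infty$, whereas $\sum_j\eps_{2^j}^{-m}=\infty$ by Cauchy's condensation test.
The last term in \eqref{eqn:dyadic} must therefore tend to zero along a subsequence.
Hence $\liminf\norm{\tfrac1ny_n}\le\tau\lambda$ for every $\lambda>\norm{g}$, and we conclude by Prop.~\ref{prop:basic}\ref{b:norm}.

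\ref{g:limit}:
The sequence $\tfrac1ny_n$ converges to the same limit as $\delta y_n$, and \ref{g:cluster} identifies this limit.
\end{proof}

\section{Counterexamples}\label{sec:counter}
Our counterexamples are problems of the form
\begin{equation}\label{eqn:example}
  \Hil_2=\Hil_1\times\R,\qquad Q=0,\qquad q=0,\qquad Ax=(x,0),\qquad C=\theta\epi\psi,
\end{equation}
where $\theta>0$ and $\psi\colon\Hil_1\to\R$ is convex and Fr\'echet differentiable with $\psi(0)\le0$.
Such a problem is feasible, so $\delta y=0$.
If $\psi(0)<0$, then it is \emph{strictly feasible}, meaning that $\ran A$ meets the interior of $C$.
We first show that errors can steer either algorithm along a prescribed path on the boundary of $C$.

\begin{proposition}\label{prop:steer}
Let $(\zeta_n)$ be a sequence in $\Hil_1$ such that the values $\eta_n\eqdef\psi(\zeta_n)$ are nonnegative and bounded, and
\begin{equation}\label{eqn:steer}
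  (\forall n\ge0)\quad\norm{\delta\zeta_{n+1}}+(n+1)\norm{\nabla\psi(\zeta_{n+1})}\le c\,\eps_n .
\end{equation}
Let $b_n\eqdef\eta_n+\alpha\sum_{k<n}\eta_k$ for iteration~\eqref{alg:dr}, and $b_n\eqdef\gamma\sum_{k\le n}\eta_k$ for iteration~\eqref{alg:pp}.
Then, for some $\theta>0$, problem~\eqref{eqn:example} admits a run with $\norm{e_n}\le\eps_n$ and
\[
  y_n=\theta b_n\big(\nabla\psi(\zeta_n),-1\big).
\]
\end{proposition}
\begin{proof}
Multiplying $C$, the iterates, and the errors by the same positive number preserves the iterations.
It therefore suffices to take $\theta=1$ and obtain $\norm{e_n}\le c\eps_n$.
Set
\[
  a_n\eqdef b_n\nabla\psi(\zeta_n),\qquad z_n\eqdef(\zeta_n,\eta_n),\qquad y_n\eqdef(a_n,-b_n),\qquad x_0\eqdef\zeta_0 .
\]
Since $0\le b_n\le c(n+1)$, we have $y_n\in N_Cz_n$ and $\norm{a_k}\le c\eps_n$ for all $k\le n+1$.

For the proximal-point algorithm, let $x_{n+1}\eqdef\zeta_{n+1}+\gamma^{-1}\delta a_{n+1}$.
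Then \eqref{alg:pp:y} holds, and so does \eqref{alg:pp:z} because $Ax_{n+1}+\gamma^{-1}y_n=z_{n+1}+\gamma^{-1}y_{n+1}$.
The error $e_n=\gamma^{-1}\delta x_{n+1}+a_{n+1}$ has norm at most $c\eps_n$.

For the Douglas-Rachford algorithm, let $v_n\eqdef z_n+y_n$ and $\tilde x_n\eqdef\zeta_n+\alpha^{-1}(\delta\zeta_{n+1}+\delta a_{n+1})$.
Then $z_n=P_Cv_n$ and \eqref{alg:dr:v} holds.
Defining $x_{n+1}$ by \eqref{alg:dr:x}, we find
\[
  x_{n+1}-\zeta_{n+1}=(1-\alpha)(x_n-\zeta_n)+\delta a_{n+1},
\]
and hence $\norm{x_n-\zeta_n}\le c\eps_n$.
The error $e_n=2(\tilde x_n-\zeta_n)-(x_n-\zeta_n)+a_n$ again has norm at most $c\eps_n$.
\end{proof}

We will build $\psi$ from vectors $(U_j)_{j\ge1}$ in $\Hil_1$ with $\sum_j\norm{U_j}^2<\infty$.
Define
\[
  \Phi(x)\eqdef\big(\ip{U_j}{x}_+\big)_{j\ge1}\in\ell^2,\qquad\Psi(x)\eqdef\norm{\Phi(x)}^2 .
\]
The function $\Psi$ is the squared distance to a closed convex cone, composed with a bounded linear operator.
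It is thus convex and Fr\'echet differentiable, with
\begin{equation}\label{eqn:grad}
  \nabla\Psi(x)=2\sum_j\ip{U_j}{x}_+U_j .
\end{equation}

\begin{proposition}\label{prop:unbounded}
Suppose that $m\ge2$ and $\eps_n\to\infty$.
Then there exist a feasible problem and a run with $\norm{e_n}\le\eps_n$ such that $\limsup\norm{\tfrac1ny_n}>0$.
\end{proposition}
\begin{proof}
Choose positive integers $(n_k)_{k\ge1}$ with $n_{k+1}\ge4n_k$ and $\eps_{n_k}\ge2^k$.
In orthonormal coordinates on a plane in $\Hil_1$, let
\[
  X_k\eqdef2^kn_k\,(1,4^{-k}),\qquad U_j\eqdef2^jn_j^{-1}(-4^{-j-1},1).
\]
Then $\ip{U_j}{X_k}$ is nonpositive for $j<k$, equals $3/4$ for $j=k$, and is at most $2^{k-j}$ for $j>k$.
Also, $\sum_{j\ge k}\norm{U_j}\le c\,2^k/n_k$.
Take $\psi\eqdef\Psi$ and
\[
  \zeta_n\eqdef\big(1-|n-2n_k|/n_k\big)X_k\quad\text{for } n_k\le n\le3n_k,
\]
with $\zeta_n\eqdef0$ for all other $n$.
The values $\eta_n$ lie in $[0,4/3]$.
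By \eqref{eqn:grad}, the left-hand side of \eqref{eqn:steer} is at most $c\,2^k\le c\eps_n$ for $n_k\le n<3n_k$, and it vanishes for all other $n$.
Thus Prop.~\ref{prop:steer} applies.
Since $\eta_n\ge9/64$ for $2n_k\le n\le5n_k/2$, we have $\norm{y_{3n_k}}\ge\theta b_{3n_k}\ge9\theta\tau n_k/128$.
\end{proof}

In this example, the errors act only during rare bursts.
To make $\delta y_n$ converge to a wrong vector, we need a path that stays at a constant height.
We obtain it by cutting small caps, one after another, from a sequence of nested paraboloids, which nearly saturates the packing in Prop.~\ref{prop:geom}.
Nested convex sets obtained by successive small cuts were used for a different purpose in \cite{BDLM}.

\begin{proposition}\label{prop:wrong}
Suppose that either $m=\infty$, or $2\le m<\infty$ and $\sum_{n\ge1}1/(n\eps_n^m)<\infty$.
Then there exist a strictly feasible problem and a run with $\norm{e_n}\le\eps_n$ such that $\delta y_n$ converges to a nonzero vector.
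\end{proposition}
\begin{proof}
We first construct integers $(M_k)_{k\ge0}$ with
\[
  M_0=1,\qquad M_{k+1}-M_k\in\{0,1\},\qquad M_k\le c\,\eps_{2^k},
\]
and vectors $(X_k)_{k\ge0}$ and $(U_j)_{j\ge1}$ such that
\begin{subequations}\label{eqn:XU}
\begin{align}
  &\norm{X_k}\le c\,2^kM_k,\qquad\norm{U_j}\le c\,2^{-j}M_j,\label{XU:a}\\
  &\ip{U_j}{X_k}\le0&&\text{for } k>j,\label{XU:b}\\
  &\ip{U_j}{X_k}\ge3/16&&\text{for } k\in\{j-1,j\},\label{XU:c}\\
  &\left|\ip{U_j}{X_k}\right|\le c\,(2+j-k)^3\,2^{k-j}&&\text{for } k\le j+1.\label{XU:d}
\end{align}
\end{subequations}
Note that such integers satisfy $M_j\le(1+j-k)M_k$ for $j\ge k$.
If $m=\infty$, take an orthonormal sequence $(u_k)_{k\ge0}$ and set $M_k\eqdef1$, $X_k\eqdef2^ku_k$, and $U_j\eqdef2^{-j}(u_{j-1}+u_j)$.

Now let $m<\infty$.
The integers $\bar\eps_k\eqdef\lceil\eps_{2^k}\rceil\le c\eps_{2^k}$ satisfy $\sum_k\bar\eps_k^{\,-m}<\infty$ by the condensation test.
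Divide the indices $k\ge0$ recursively into consecutive blocks.
Block $\nu\ge0$ starts at $k_\nu$, with $k_0=0$, and has length $(r_\nu+1)^{m-2}$, where
\[
  r_0\eqdef1,\qquad r_\nu\eqdef\min\{r_{\nu-1}+1,\ \bar\eps_{k_\nu}\}.
\]
As $\bar\eps_k$ is nondecreasing, we have $r_\nu-r_{\nu-1}\in\{0,1\}$.
Moreover, $\sum_\nu r_\nu^{-2}<\infty$.
Indeed, the terms with $r_\nu>r_{\nu-1}$ involve distinct integers.
For every other $\nu\ge1$ we have $r_\nu=r_{\nu-1}=\bar\eps_{k_\nu}$, and thus
\[
  r_\nu^{-2}=r_{\nu-1}^{m-2}\,\bar\eps_{k_\nu}^{\,-m}\le\sum_{k_{\nu-1}\le k<k_\nu}\bar\eps_k^{\,-m}.
\]
For $k$ in block $\nu$, set $M_k\eqdef r_\nu\le\bar\eps_k$ and $\rho_k\eqdef\sum_{i\ge\nu}r_i^{-2}$.

Within block $\nu$, let $w_k$ visit each point of the grid $\{0,1/r_\nu,\dots,1\}^{m-2}$ exactly once, moving along grid edges from one vertex of the unit cube to another.
Such a path exists from any vertex: by induction on the dimension, traverse the slices of the grid in alternating directions.
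Each block starts at the vertex where the previous one ended.
When $m=2$, the grid is the single point of $\R^0$.
In all cases,
\begin{equation}\label{eqn:steps}
  \norm{w_{k+1}-w_k}\le M_k^{-1},\qquad0\le\rho_k-\rho_{k+1}\le M_k^{-2}.
\end{equation}
Identify $\Hil_1$ with $\R\times\R^{m-2}\times\R$, write $\bar w_j\eqdef\tfrac12(w_{j-1}+w_j)$, and define
\begin{align*}
  X_k&\eqdef2^kM_k\big(1,\ w_k,\ \rho_k-\norm{w_k}^2\big),\\
  U_j&\eqdef2^{-j}M_j\big(M_j^{-2}-\rho_j-\norm{\bar w_j}^2,\ 2\bar w_j,\ 1\big).
\end{align*}
Then \eqref{XU:a} holds, and
\[
  \ip{U_j}{X_k}=2^{k-j}M_jM_k\,\Pi_{jk},\qquad\Pi_{jk}\eqdef M_j^{-2}+\rho_k-\rho_j-\norm{w_k-\bar w_j}^2 .
\]
Let $k>j$.
If $k$ lies in a later block than $j$, then $\rho_j-\rho_k\ge M_j^{-2}$.
Otherwise $w_k$ is a point of the same grid other than $w_{j-1}$ and $w_j$, so $\norm{w_k-\bar w_j}\ge M_j^{-1}$.
This proves \eqref{XU:b}.
For $k\in\{j-1,j\}$, we have $\rho_k\ge\rho_j$, $\norm{w_k-\bar w_j}\le1/(2M_j)$, and $M_k\ge M_j/2$, which gives \eqref{XU:c}.
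Finally, \eqref{eqn:steps} implies $|\Pi_{jk}|\le c(2+j-k)^2M_k^{-2}$ for $k\le j+1$.
Together with $M_j\le(2+j-k)M_k$, this gives \eqref{XU:d}.

It remains to derive the run from \eqref{eqn:XU}, for finite and infinite $m$ alike.
Define $\chi_n$ for $n\ge1$ by linear interpolation in $n$ between the values $\chi_{2^k}\eqdef X_k$.
Let $2^k\le n<2^{k+1}$, so that $\chi_n$ and $\chi_{n+1}$ lie on the segment $[X_k,X_{k+1}]$.
On this segment, the coordinates of $\Phi$ with index $j<k$ vanish by \eqref{XU:b}.
Using \eqref{XU:c} with $j=k+1$ and \eqref{XU:d} with $j\ge k$, we see that $3/16\le\norm{\Phi}\le c$ on the segment, and that
\[
  \norm{\Phi(\chi_{n+1})-\Phi(\chi_n)}\le c\,2^{-k}.
\]
Set $\zeta_n\eqdef\chi_n/\norm{\Phi(\chi_n)}$ for $n\ge1$, and $\zeta_0\eqdef\zeta_1$.
The bounds above and \eqref{XU:a} yield
\[
  \Psi(\zeta_n)=1,\qquad\norm{\delta\zeta_{n+1}}\le cM_k,\qquad\norm{\Phi(\zeta_{n+1})-\Phi(\zeta_n)}\le c\,2^{-k}.
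\]
Since $(\sum_{j\ge k}\norm{U_j}^2)^{1/2}\le c\,2^{-k}M_k$, the Cauchy-Schwarz inequality in \eqref{eqn:grad} gives
\begin{equation}\label{eqn:gradbounds}
  \norm{\nabla\Psi(\zeta_{n+1})}\le c\,2^{-k}M_k,\qquad\norm{\nabla\Psi(\zeta_{n+1})-\nabla\Psi(\zeta_n)}\le c\,4^{-k}M_k .
\end{equation}
Take $\psi\eqdef2\Psi-1$, for which $\psi(0)=-1$ and $\eta_n=1$.
Condition \eqref{eqn:steer} holds because $M_k\le c\eps_n$.
Prop.~\ref{prop:steer} now provides a run with $\delta b_{n+1}=\tau$.
By \eqref{eqn:gradbounds}, the first component of $\delta y_{n+1}$ has norm at most $c\,2^{-k}M_k\le c\,2^{-k}(k+1)$.
Hence $\delta y_n\to(0,-\theta\tau)$.
\end{proof}

Collecting Props.~\ref{prop:bounded}, \ref{prop:growing}, \ref{prop:unbounded}, and \ref{prop:wrong}, we arrive at the characterizations announced in Section~\ref{sec:intro}.

\begin{corollary}\label{cor:main}
Fix one of the two algorithms, a tolerance $(\eps_n)$, and a space $\Hil_1$ of dimension $m\ge2$, possibly infinite.
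Consider all runs with $\norm{e_n}\le\eps_n$, for all problems of the form \eqref{eqn:primal} on $\Hil_1$.
\begin{enumerate}
\item All of these runs satisfy $\tfrac1ny_n\to\delta y$ if and only if $m<\infty$ and $(\eps_n)$ is bounded.
\item All of these runs for which $(\delta y_n)$ converges satisfy $\delta y_n\to\delta y$ if and only if $m<\infty$ and $\sum_{n\ge1}1/(n\eps_n^m)=\infty$.
\end{enumerate}
\end{corollary}

For example, with $m$ variables and $\eps_n=(\log(n+2))^a$, where $a\ge0$, a wrong limit is possible exactly when $a>1/m$.
We do not know whether the boundedness of $(\delta y_n)$ can be dropped from Prop.~\ref{prop:growing}\ref{g:cluster}; Cor.~\ref{cor:main} does not depend on this.

\begin{remark}
The limit in Prop.~\ref{prop:wrong} belongs to a feasible problem, so evaluating $\sigma_C$ would reject it.
The same example shows that errors can also conceal true infeasibility.
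Append a zero row to $A$ and replace $C$ by $C\times\left[\mu,+\infty\right[$, where $0<\mu<\theta$.
The new problem is strongly infeasible.
Its new coordinate evolves independently of the others and leaves the errors unchanged.
If this coordinate is started at zero, then $\delta y_n\to-\tau(0,\theta,\mu)$.
Since $\min\psi=-1$, the support function of the new set takes the value $\tau(\theta^2-\mu^2)>0$ at this limit, which is therefore not a certificate.
\end{remark}

\end{document}
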